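\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[a4paper]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{exam}{Example}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\sh}{\operatorname{sh}}

\begin{document}

\title{A radial version of minimax theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a weakly compact convex subset of a Banach space, $B$ a convex set, and $f:A\times B\to\R$ a function whose sections $f(\cdot,y)$ are concave and uniformly Lipschitz. We prove that $\max_{x\in A}\inf_{y\in B}f(x,y)=\inf_{y\in B}\max_{x\in A}f(x,y)$ as soon as every segment $(\bar x,z]\subset A$ issuing from a maximin point $\bar x$ contains one point $x$ at which $f(x,\cdot)$ is convex. On a dual unit ball, the same statement for weak$^*$ upper semicontinuous sections is true if and only if the space is reflexive. For sections that are only concave and upper semicontinuous, on any compact convex set, we determine exactly the sets on which convexity forces the minimax equality. In Euclidean spaces we also compute the largest possible gap.
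\end{abstract}

\section{Introduction}

Consider a compact convex subset $A$ of a locally convex space, a convex set $B$, and a function $f:A\times B\to\R$ whose sections $f(\cdot,y)$ are concave and upper semicontinuous. By the Kneser--Fan theorem (\cite{Fa53,Kn52}), the equality
\begin{equation}
\inf_{y\in B}\max_{x\in A}f(x,y)=\max_{x\in A}\inf_{y\in B}f(x,y) \label{mm}
\end{equation}
holds when all the functions $f(x,\cdot)$ are convex. Ghitri and Hantoute \cite[Theorem 9]{GH23} dropped this last assumption and proved that one always has
\begin{equation}
\inf_{y\in B}\sup_{x\in A_1}f(x,y)\leq\max_{x\in A}\inf_{y\in B}f(x,y),\quad\text{where } A_1:=\{x\in A: f(x,\cdot)\text{ is convex}\}. \label{gh}
\end{equation}
This gives back (\ref{mm}) when $A_1$ is so large that the suprema over $A_1$ and over $A$ agree (see \cite[Example 2]{GH23}). Here we ask \emph{where $f$ really has to be convex for (\ref{mm}) to hold}. The question can be put in two ways.

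(Q1) Is there a set $S\subset A$ such that the inclusion $S\subset A_1$ forces (\ref{mm}) without forcing $A_1=A$?

(Q2) Suppose that $\bar x$ is a \emph{maximin point}, meaning that the right-hand side of (\ref{mm}) is finite and attained at $\bar x$. How must $S$ be placed with respect to $\bar x$ for the inclusion $S\subset A_1$ to force (\ref{mm})?

The answer to (Q1) is negative, unless $A$ is a single point (Corollary \ref{global}). In (Q2), on the contrary, very thin sets are enough. What matters is the shadow that $S$ casts in $A$ when a light is placed at $\bar x$. Our main results are the following.

\begin{description}
\item[Theorem (see Theorem \ref{main} and Corollary \ref{radial})] Let $A$ be weakly compact in a Banach space, and let the functions $f(\cdot,y)$ be uniformly Lipschitz. If each segment $(\bar x,z]$, $z\in A\setminus\{\bar x\}$, meets $A_1$, then (\ref{mm}) holds.

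\item[Theorem (see Theorem \ref{weak})] Let $A$ be a symmetric weak$^*$ compact convex set in a dual Banach space. The previous statement is true on $A$ for weak$^*$ upper semicontinuous sections if and only if $A$ is weakly compact.

\item[Theorem (see Theorem \ref{exact})] Let $A$ have more than one point. With no Lipschitz assumption, the inclusion $S\subset A_1$ forces (\ref{mm}) if and only if there is $\tau\in(0,1]$ such that the set
\[
\{z\in A:\ [\bar x+\tau(z-\bar x),z]\cap S\neq\emptyset\}
\]
meets every homothetic copy $(1-r)a+rA$, $a\in A$, $0<r<1$.
\end{description}

No topology on $B$ is involved in these results. The case of a compact $B$ is settled in Theorem \ref{compact}.

When $A_1$ is a whole neighborhood of $\bar x$, (\ref{mm}) is an easy consequence of the classical theorem. The difficulty in the first theorem is that the points of convexity may come arbitrarily close to $\bar x$. Inequality (\ref{gh}) then gives only a pointwise estimate on $A$, whereas (\ref{mm}) requires a uniform one. The usual passage to convex combinations of the $y$'s says nothing outside $A_1$. The second and third theorems show that this obstacle is real. We overcome it by combining a limiting form of (\ref{gh}) with Baire's theorem. The following example (justified by Corollary \ref{radial} and Theorem \ref{exact}) shows how little convexity is needed.

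\medskip
\textbf{Example: }Let $A$ be the Euclidean unit ball of $\R^n$, $n\geq2$, let $\bar x=0$, and let $1\geq r_k\downarrow0$. Convexity of $f(x,\cdot)$ on the spheres $\|x\|=r_k$ forces (\ref{mm}) if and only if $\inf_k r_{k+1}/r_k>0$. Thus the radii $2^{-k}$ are enough, and the radii $1/k!$ are not. For uniformly Lipschitz sections any radii will do, and one point $x_k$ on each sphere suffices if the directions $x_k/r_k$ are dense in the unit sphere. Such hypotheses do not imply $A_1=A$. Indeed, let $S\subset A$ be closed and contain $0$, and let $\psi\geq0$ be a smooth function with zero set $S$. For small $\varepsilon>0$, the function
\[
f(x,y):=\langle x,y\rangle-\|x\|^2-\varepsilon\psi(x)\|y\|^2,\quad x,y\in A,
\]
is concave in $x$, has $0$ as a maximin point, and satisfies $A_1=S$.
\medskip

Besides \cite{GH23}, the closest works that we know are the following. L\'aszl\'o \cite{La16} proves minimax theorems with hypotheses imposed on special dense subsets. Ricceri \cite[Theorem 2]{Ri18} treats the case where $A$ is an interval, assuming connected sublevel sets for a dense set of parameters. In \cite[Theorem 1.2]{Ri16} he replaces convexity by inf-compactness and uniqueness of the minimizer of every $f(x,\cdot)$. Our sets of convexity, in contrast, may be nowhere dense. A minimax characterization of weak compactness goes back to Simons \cite{Si72}. It concerns bilinear functions, for which weak$^*$ compactness and weak$^*$ continuity always give (\ref{mm}), so the obstruction in Theorem \ref{weak} is of a different nature. See also the survey \cite{Si95}, and \cite{Ba26,TY25} for recent theorems under other weakened forms of convexity.

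Section \ref{prel} fixes the notation, and Section \ref{lim} contains the limiting form of (\ref{gh}). The radial theorem and the formula for the largest gap are proved in Section \ref{rad}. Section \ref{wc} deals with weak compactness, and Section \ref{usc} with sections that are only upper semicontinuous.

\section{Preliminaries}\label{prel}

We denote by $A$ a nonempty compact convex subset of a real Hausdorff locally convex space $X$, and by $B$ a nonempty convex subset of a real linear space. A function $f:A\times B\to\R$ is called \emph{admissible} if each $f(\cdot,y)$ is concave and upper semicontinuous (usc). For such a function, $A_1$ is the set in (\ref{gh}), and
\[
\underline v:=\max_{x\in A}\inf_{y\in B}f(x,y)\ \leq\ \overline v:=\inf_{y\in B}\max_{x\in A}f(x,y).
\]
A maximin point exists exactly when $\underline v>-\infty$, and then $\overline v-\underline v$ is called the \emph{gap} of $f$.

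Once a point $\bar x\in A$ is fixed, we associate with $S\subset A$ and $\tau\in(0,1]$ the sets
\[
\sh_\tau(S):=\{z\in A:\ \bar x+t(z-\bar x)\in S\text{ for some }t\in[\tau,1]\},\qquad
\sh(S):=\bigcup_{0<\tau\leq1}\sh_\tau(S).
\]
The latter is the \emph{shadow} of $S$. In the proofs we always translate $A$ so that $\bar x=0$. If $\bar x$ is a maximin point of a given $f$, we also subtract a constant so that $\underline v=0$. Then $f(0,\cdot)\geq0$, and concavity gives
\begin{equation}
f(tz,y)\geq tf(z,y)\quad\text{for all }z\in A,\ y\in B,\ t\in[0,1]. \label{ray}
\end{equation}

We write $\Delta$ for the convex set of finitely supported sequences $y=(y_k)_{k\geq1}$ with $y_k\geq0$ and $\sum_k y_k=1$. Its vertices are denoted by $\delta_k$, and $n(y):=\max\{k:y_k>0\}$. For $H\subset X$ we put $[\tau,1]H:=\{tz:\tau\leq t\leq1,\ z\in H\}$.

We now recall the result of \cite[Theorem 9]{GH23}. As our functions are defined only on $A\times B$, we include the standard separation argument.

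\begin{lem}\label{lemgh}
Every admissible function satisfies (\ref{gh}).
\end{lem}

\begin{dem}
Take $c>\underline v$. The open sets $\{x\in A:f(x,y)<c\}$, $y\in B$, cover $A$, so there are $y_1,\ldots,y_m\in B$ with $\min_jf(\cdot,y_j)<c$ on $A$. Hence the convex set
\[
\{u\in\R^m:\text{ there is }x\in A\text{ with }u_j\leq f(x,y_j)-c\text{ for all }j\}
\]
misses the open positive orthant. Separation provides weights $\mu_j\geq0$ of sum $1$ such that $\sum_j\mu_jf(\cdot,y_j)\leq c$ on $A$. Therefore $f(x,\sum_j\mu_jy_j)\leq c$ for all $x\in A_1$.
\end{dem}

\section{A limiting minimax inequality}\label{lim}

This section provides the tool that replaces Mazur's lemma in the absence of convexity.

Let $\mathcal D$ be maximal among the families of convex subsets of $B$ that have the finite intersection property. Then $\mathcal D$ is stable under finite intersections, and it contains every convex subset of $B$ that meets all its members. We say that an ultrafilter $\UU$ on $B$ is \emph{convexly maximal} if it contains such a family. By Zorn's lemma, any family of convex subsets of $B$ with the finite intersection property is contained in a convexly maximal ultrafilter. Limits along $\UU$ are always taken in the variable $y$.

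\begin{prop}\label{key}
Let $f$ be admissible and let $\UU$ be a convexly maximal ultrafilter on $B$. Assume that the pointwise limit $g:=\lim_\UU f(\cdot,y)$ is finite and usc on $A$. If a family $(x_y)_{y\in B}\subset A_1$ converges to $x$ along $\UU$, then
\[
\lim_\UU f(x_y,y)\leq g(x).
\]
\end{prop}

\begin{dem}
Let $\mathcal D\subset\UU$ be a maximal family as above. Given $c>g(x)$, choose a closed convex neighborhood $W$ of $x$ such that $g<c$ on the compact convex set $K:=A\cap W$. For $D\in\mathcal D$ we have $\inf_{y\in D}f(\cdot,y)\leq g$, because $D\in\UU$. Lemma \ref{lemgh}, applied on $K\times D$, gives
\[
\inf_{y\in D}\sup_{z\in K\cap A_1}f(z,y)\leq\max_{z\in K}\inf_{y\in D}f(z,y)<c.
\]
So the convex set
\[
C:=\{y\in B:\ f(z,y)\leq c\text{ for all }z\in K\cap A_1\}
\]
meets every member of $\mathcal D$, and hence $C\in\mathcal D\subset\UU$. The set $\{y:x_y\in K\}$ also belongs to $\UU$. On the intersection of these two sets we have $f(x_y,y)\leq c$. It remains to let $c\downarrow g(x)$.
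\end{dem}

The choice of the ultrafilter matters even for bilinear functions. To see this, take $f(x,y)=\langle x,y\rangle$ on the unit ball of $\ell_2$ with its weak topology, and let $x_y=y$ run through an orthonormal sequence.

\section{Radial minimax theorem}\label{rad}

In this section $X$ is a Banach space and $A$ is convex and weakly compact. A concave Lipschitz function on $A$ is weakly usc, so the previous results apply with the weak topology. Density and Baire category refer to the \emph{norm} topology of $A$.

The next theorem says that a gap produces a ball, of proportional radius, in which the generic point is seen from $\bar x$ along a segment made entirely of points of non-convexity.

\begin{theo}\label{main}
Let $f:A\times B\to\R$ satisfy the following conditions:

$(i)$ The functions $f(\cdot,y)$, $y\in B$, are concave and $L$-Lipschitz, with $L>0$.

$(ii)$ The point $\bar x$ is a maximin point, and the gap $\gamma:=\overline v-\underline v$ is positive.

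\noindent Then there is $p\in A$ such that, for
\[
V:=\{z\in A:\ \|z-p\|<\gamma/L\},
\]
the set $V\setminus\sh(A_1)$ is a dense $G_\delta$ subset of $V$. If $A$ is norm compact, then $V\cap\sh(A_1)=\emptyset$.
\end{theo}

\begin{dem}
We may assume that $\bar x=0$, $\underline v=0$ and $A_1\neq\emptyset$. The nested convex sets
\[
B(\varepsilon):=\{y\in B:\ f(x,y)\leq\varepsilon\text{ for all }x\in A_1\},\quad\varepsilon>0,
\]
are nonempty by Lemma \ref{lemgh}. Fix a convexly maximal ultrafilter $\UU$ containing all of them. If $d$ is the diameter of $A$, then $-Ld\leq f(\cdot,y)\leq1+Ld$ for $y\in B(1)$. Thus $g:=\lim_\UU f(\cdot,y)$ is finite, concave and $L$-Lipschitz, and so it is weakly usc.

For each $y\in B$ choose $p_y\in A$ with $f(p_y,y)\geq\gamma$, and let $p\in A$ be the weak limit of $(p_y)$ along $\UU$. We claim that, for every $\tau\in(0,1]$, no point of $V$ is interior to $\sh_\tau(A_1)$ relative to $A$.

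Let $z\in A$ be such an interior point. Since $A$ is bounded, there is $s\in(0,1)$ with $(1-s)z+sA\subset\sh_\tau(A_1)$. So for each $y\in B$ there is $t_y\in[\tau,1]$ such that
\[
x_y:=t_y\big((1-s)z+sp_y\big)\in A_1.
\]
Put $t:=\lim_\UU t_y\geq\tau$ and $\alpha:=\lim_\UU f(x_y,y)$. We have $\alpha\leq0$, because all the sets $B(\varepsilon)$ belong to $\UU$. The points $x_y$ converge weakly along $\UU$ to $tz+st(p-z)$, so Proposition \ref{key} yields
\begin{equation}
\alpha\leq g\big(tz+st(p-z)\big)\leq g(tz)+stL\|p-z\|. \label{up}
\end{equation}
In the other direction, concavity and (\ref{ray}) give
\begin{align*}
f(x_y,y)&\geq(1-s)f(t_yz,y)+sf(t_yp_y,y)\\
&\geq(1-s)f(tz,y)-L|t_y-t|\,\|z\|+st_y\gamma.
\end{align*}
In the limit, $\alpha\geq(1-s)g(tz)+st\gamma$. As $\alpha\leq0$, this shows that $g(tz)\leq0$, and consequently
\begin{equation}
\alpha\geq g(tz)+st\gamma. \label{low}
\end{equation}
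Comparing (\ref{up}) and (\ref{low}), we get $L\|p-z\|\geq\gamma$. Thus $z\notin V$, and the claim is proved.

The set $A_1$ is norm closed, since pointwise limits of convex functions are convex. By compactness of $[\tau,1]$, each $\sh_\tau(A_1)$ is norm closed too. The sets $V\cap\sh_{1/k}(A_1)$, $k\geq1$, are therefore closed and nowhere dense in $V$. Since $V$ is open in the complete metric space $A$, the first assertion follows from Baire's theorem.

If $A$ is norm compact, then $(p_y)$ converges to $p$ in norm along $\UU$. Hence $g(p)\geq\gamma$, and $g>0$ on $V$. On the other hand, $g\leq0$ on $A_1$, and so $g\leq0$ on $\sh(A_1)$ by (\ref{ray}).
\end{dem}

We deduce the announced minimax theorem. Recall that the contingent cone of $S$ at $\bar x$ consists of the limits of the sequences $(s_k-\bar x)/t_k$ with $s_k\in S$ and $t_k\downarrow0$.

\begin{cor}\label{radial}
Let the functions $f(\cdot,y)$, $y\in B$, be concave and uniformly Lipschitz, and let $\bar x$ be a maximin point. Then (\ref{mm}) holds under any one of the following conditions:

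$(i)$ The set $\sh(A_1)$ is of the second category in every nonempty open subset of $A$.

$(ii)$ Every segment $(\bar x,z]$, $z\in A\setminus\{\bar x\}$, meets $A_1$.

$(iii)$ The set $A$ is norm compact and $\sh(A_1)$ is dense in $A$.

$(iv)$ The space $X$ is finite-dimensional and the contingent cone of $A_1$ at $\bar x$ contains $A-\bar x$.
\end{cor}

\begin{dem}
Cases $(i)$ and $(iii)$ follow at once from Theorem \ref{main}. Condition $(ii)$ implies $(i)$, except in the trivial case $A=\{\bar x\}$. Finally, assume $(iv)$ with $\bar x=0$, and let $z$ be in the relative interior of $A$. Then $z=\lim_k s_k/t_k$ with $s_k\in A_1$ and $t_k\downarrow0$. The points $s_k/t_k$ lie in the affine hull of $A$. So for large $k$ they belong to $A$, and thus to $\sh(A_1)$. Hence $(iii)$ holds.
\end{dem}

Without norm compactness a dense shadow is not enough, even for affine sections on a Hilbert space.

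\begin{exam}\label{dense}
Let $A$ be the unit ball of $L^2(\R)$, let $B:=[1,+\infty)$, and let $\psi$ be a smooth compactly supported function of norm $1$. Define
\[
f(x,y):=\frac1y+\int_\R x(s)\psi(s-y)\,ds.
\]
Then $0$ is a maximin point, $\sh(A_1)$ is dense in $A$, and the gap is $1$.
\end{exam}

\begin{dem}
We have $\max_Af(\cdot,y)=1+1/y$, so $\overline v=1$. Moreover, $f(0,\cdot)>0$, and $f(x,y)\to0$ as $y\to+\infty$ for each $x$. So $\underline v=0$, and $0$ is a maximin point. If $x$ has compact support, the integral is a smooth compactly supported function of $y$. Since $1/y$ has a positive second derivative, $f(tx,\cdot)$ is then convex for small $t>0$.
\end{dem}

The radius $\gamma/L$ in Theorem \ref{main} cannot be improved. In Euclidean spaces it gives the exact value of the worst gap.

\begin{cor}\label{gap}
Let $A$ be a convex body in the Euclidean space $\R^n$, $n\geq2$. Let $\bar x\in A$, and let $S\subset A$ contain the boundary of $A$. Consider all convex sets $B$ and all functions $f:A\times B\to\R$ with concave $L$-Lipschitz sections $f(\cdot,y)$, for which $\bar x$ is a maximin point and $S\subset A_1$. The largest of their gaps is
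\[
L\max_{z\in A}\operatorname{dist}(z,\sh(S)),
\]
and it is attained by a continuous function on $A\times[-1,1]$.
\end{cor}

\begin{dem}
The upper bound is the last assertion of Theorem \ref{main}. For the lower bound, take $L=1$ and $\bar x=0$. Let the maximal distance $r$ be attained at $p$; we may assume $r>0$. The open ball $O$ with center $p$ and radius $r$ misses $\sh(S)$. In particular it misses the boundary of $A$, so $O\subset A$. Let $Q\subset A$ be the convex hull of $\{0\}\cup\overline O$. The open convex set $\bigcup_{0<t\leq1}tO$ is dense in $Q$, so it equals $\operatorname{int}Q$. Hence $S\cap\operatorname{int}Q=\emptyset$.

Choose a unit vector $e$ orthogonal to $p$. For $y\in[-1,1]$ put $p_y:=p+rye\in\overline O$ and
\begin{equation}
f(x,y):=\max_{\lambda\in[0,1],\,q\in Q}\big\{\lambda r+(1-\lambda)y\langle e,q\rangle-\|x-\lambda p_y-(1-\lambda)q\|\big\}. \label{ext}
\end{equation}
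This function is continuous, and $1$-Lipschitz in $x$. It is concave in $x$, because the expression in braces is concave in $(x,\lambda,(1-\lambda)q)$, which ranges over a convex set. Clearly $f(0,y)\geq0$ and $f(p_y,y)\geq r$. For $y=\pm1$ we have $r=y\langle e,p_y\rangle$, which gives $f(x,\pm1)\leq\pm\langle e,x\rangle$. Thus $0$ is a maximin point, $\underline v=0$ and $\overline v\geq r$.

It remains to check that $f(x,\cdot)$ is convex for $x\in S$. For this we show that the maximum in (\ref{ext}) can be restricted to $\lambda=0$, so that it is a maximum of affine functions of $y$. Let $\lambda>0$ and $q\in Q$. The point $w:=\lambda p_y+(1-\lambda)q$ lies in the ball $\lambda\overline O+(1-\lambda)q\subset Q$, whose interior does not contain $x$. So $[w,x]$ contains a point $q'=\lambda b+(1-\lambda)q\in Q$ with $\|b-p\|=r$. We have
\[
\|x-w\|=\|x-q'\|+\lambda\|b-p_y\|,\qquad
\|b-p_y\|\geq r^{-1}\langle b-p,b-p_y\rangle=r-y\langle e,b\rangle.
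\]
The expression in braces is therefore at most $y\langle e,q'\rangle-\|x-q'\|$, which is its value at the pair $(0,q')$.
\end{dem}

\section{Minimax theorem and weak compactness}\label{wc}

The classical theorem and inequality (\ref{gh}) hold for any locally convex topology in which $A$ is compact. The radial theorem, by contrast, distinguishes weak compactness from weak$^*$ compactness. This is so even if convexity is assumed on a whole initial part of each ray.

\begin{theo}\label{weak}
Let $E$ be a Banach space, and let $A=-A$ be a nonempty weak$^*$ compact convex subset of $E^*$. The following are equivalent:

$(i)$ The set $A$ is weakly compact.

$(ii)$ Equality (\ref{mm}) holds for every convex set $B$ and every $f:A\times B\to\R$ with these properties: the sections $f(\cdot,y)$ are concave, weak$^*$ usc and uniformly Lipschitz; $0$ is a maximin point; and, for each $x\in A$, the function $f(tx,\cdot)$ is convex for all small $t>0$.
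\end{theo}

\begin{dem}
Corollary \ref{radial} shows that $(i)$ implies $(ii)$. Suppose now that $A$ is not weakly compact. We use Grothendieck's criterion \cite[Th\'eor\`eme 6]{Gr52}: a bounded subset of $\ell_\infty(T)$ is relatively weakly compact if and only if, for all sequences $(x_i)$ in that subset and $(u_k)$ in $T$, the two iterated limits of $x_i(u_k)$ agree whenever they exist. Take for $T$ the unit ball of $E$. Since $A$ is bounded, norm closed and convex, we obtain $x_i\in A$ and $u_k\in T$ such that
\[
\alpha:=\lim_i\lim_k\langle x_i,u_k\rangle\ \neq\ \beta:=\lim_k\lim_i\langle x_i,u_k\rangle.
\]
Changing the signs of the $u_k$ if necessary, we have $\eta:=(\alpha-\beta)/10>0$. By selecting terms alternately from the two sequences, we may also assume that
\begin{equation}
|\langle x_i,u_k\rangle-\alpha|\leq\eta\ \text{ if }i\leq k,\qquad
|\langle x_i,u_k\rangle-\beta|\leq\eta\ \text{ if }i>k. \label{tri}
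\end{equation}

Take $B:=\Delta$. For $y\in\Delta$ put
\[
e(y):=\sum_k\frac{y_k}{k},\qquad I(y):=\Big\{k\geq1:\ \frac1{2e(y)}\leq k\leq n(y)\Big\}.
\]
An index $k\notin I(y)$ with $y_k>0$ satisfies $1/k>2e(y)$, so these indices carry a mass of at most $1/2$. Thus $I(y)$ is a nonempty finite interval of integers, and
\begin{equation}
\sum_{k\in I(y)}y_k\geq\frac12. \label{mass}
\end{equation}
We shall use the weak$^*$ lower semicontinuous seminorms
\[
w_y(x):=\sup_{k\notin I(y)}|\langle x,u_k\rangle|\ \leq\ w(x):=\sup_{k\geq1}|\langle x,u_k\rangle|\ \leq\ \|x\|,
\]
and the continuous function
\[
\Phi(a,e):=e^2-\big(\max\{\sqrt a-e,0\}\big)^2,\quad a,e\geq0.
\]
For $a,e>0$ its partial derivatives are $\partial_a\Phi=-\max\{1-e/\sqrt a,0\}$ and $\partial_e\Phi=2\max\{e,\sqrt a\}$. So $\Phi$ is concave, non-increasing and $1$-Lipschitz in $a$, and it is convex in $e$. Moreover, $\Phi(a,e)\geq\Phi(a,0)=-a$, and $\Phi(a,e)=e^2$ when $a\leq e^2$. Define
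\[
f(x,y):=\sum_ky_k\langle x,u_k\rangle+\Phi\big(w_y(x),e(y)\big).
\]
The sections $f(\cdot,y)$ are concave, weak$^*$ usc and $2$-Lipschitz.

We first check convexity near the origin. Fix $x\in A$. Let $m$ be an index at which the supremum $w(x)$ is attained, and let $m:=1$ if there is none. In the second case, deleting finitely many terms does not change the supremum. So in both cases
\begin{equation}
w_y(x)=w(x)\quad\text{whenever }m\notin I(y). \label{same}
\end{equation}
Let $t\in(0,1]$ satisfy $tw(x)\leq1/(4m^2)$. If $m\in I(y)$, then $w_y(tx)\leq tw(x)\leq e(y)^2$, and so $\Phi(w_y(tx),e(y))=e(y)^2=\Phi(tw(x),e(y))$. Together with (\ref{same}), this shows that
\[
f(tx,y)=t\sum_ky_k\langle x,u_k\rangle+\Phi\big(tw(x),e(y)\big)\quad\text{for all }y\in\Delta.
\]
The right-hand side is convex in $y$, since $e(\cdot)$ is affine.

Next we compute $\underline v$. For $k>2m$ we have $m\notin I(\delta_k)$, and (\ref{same}) gives
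\[
f(x,\delta_k)\leq w(x)+\Phi(w(x),1/k)\longrightarrow0\quad\text{as }k\to\infty.
\]
As $f(0,y)=e(y)^2\geq0$, we conclude that $\underline v=0$ and that $0$ is a maximin point.

Finally we estimate $\overline v$. Given $y\in\Delta$, write $I(y)=\{i,\ldots,j-1\}$ and put $p:=(x_i-x_j)/2\in A$. By (\ref{tri}), we have $\langle p,u_k\rangle\geq4\eta$ for $k\in I(y)$, and $|\langle p,u_k\rangle|\leq\eta$ for $k\notin I(y)$. In particular $w_y(p)\leq\eta$, and (\ref{mass}) yields
\[
f(p,y)\geq\tfrac12\cdot4\eta-\tfrac12\eta-\eta=\tfrac12\eta.
\]
Hence $\overline v\geq\eta/2>\underline v$, and $(ii)$ fails.
\end{dem}

The unit ball of $E^*$ is weakly compact exactly when $E$ is reflexive, which gives the following consequence.

\begin{cor}
A Banach space is reflexive if and only if the closed unit ball of its dual satisfies statement $(ii)$ of Theorem \ref{weak}.
\end{cor}

We do not know whether the symmetry of $A$ can be dropped in Theorem \ref{weak}. Nor do we have, in infinite dimensions, a necessary and sufficient condition on $S$ for the class of uniformly Lipschitz sections. For the class of all admissible functions, such a condition is given next.

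\section{Minimax theorem for semicontinuous functions}\label{usc}

We return to the setting of \cite{GH23}, where $A$ is any compact convex set in a locally convex space. By a \emph{copy} of $A$ we mean a set
\[
H(z,r):=(1-r)z+rA,\quad z\in A,\ 0<r<1.
\]
These sets increase with $r$. If $H$ is a copy, $a\in A$ and $0<s\leq1$, then $(1-s)a+sH$ is again a copy. It is contained in $H$ when $a\in H$, and it lies in any given neighborhood of $a$ when $s$ is small. In finite dimensions, a subset of $A$ meets every copy if and only if it is dense in $A$.

Two lemmas are needed. The first rests on the usual Baire argument for the local boundedness of semicontinuous convex functions.

\begin{lem}\label{copy}
If $h:A\to\R$ is concave and usc, and $c<\max_Ah$, then $\{x\in A:h(x)>c\}$ contains a copy of $A$.
\end{lem}

\begin{dem}
The closed sets $\{h\geq-k\}$, $k\geq1$, cover the compact space $A$. So one of them has nonempty interior in $A$, and it contains a copy $H$. Take $p\in A$ with $h(p)>c$. On the copy $(1-s)p+sH$ we have $h\geq(1-s)h(p)-sk$, and this exceeds $c$ for small $s>0$.
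\end{dem}

The second lemma supplies the functions from which the counterexamples are built.

\begin{lem}\label{peak}
Assume that $0\in A$, and let $z\in A$, $r\in(0,1)$ and $N>0$. There is a concave usc function $h:A\to\R$ such that:

$(i)$ $h(z)=1$, and $h\geq-N\lambda$ on $\lambda A$ for each $\lambda\in[0,1]$.

$(ii)$ For each $x\in A$ there is $m\in[0,1]$ such that $x\in mA$, $h(x)\leq m$, and
\[
x\in mH(z,r)\quad\text{or}\quad h(x)\leq m(1-Nr).
\]
\end{lem}

\begin{dem}
Define
\[
h(x):=\max\{u-N\lambda:\ u,\lambda\geq0,\ u+\lambda\leq1,\ x\in uz+\lambda A\}.
\]
The graph of $h$ is the upper boundary of the convex hull of $\{(0,0),(z,1)\}\cup(A\times\{-N\})$, which is a compact convex set. So $h$ is finite, concave and usc, and $(i)$ is clear. For $(ii)$, take an optimal pair $(u,\lambda)$ and put $m:=u+\lambda$. Then $x\in mA$ and $h(x)\leq m$. If $\lambda\leq rm$, then $x\in mH(z,r)$. Otherwise $h(x)=u-N\lambda\leq m-Nrm$.
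\end{dem}

We can now answer (Q2) for admissible functions.

\begin{theo}\label{exact}
Assume that $A$ has more than one point, and let $\bar x\in A$ and $S\subset A$. The following are equivalent:

$(i)$ Equality (\ref{mm}) holds for every convex set $B$ and every admissible $f:A\times B\to\R$ such that $\bar x$ is a maximin point and $S\subset A_1$.

$(ii)$ For some $\tau\in(0,1]$, the set $\sh_\tau(S)$ meets every copy of $A$.
\end{theo}

\begin{dem}
Take $\bar x=0$. Assume $(ii)$, and let $f$ be as in $(i)$, with $\underline v=0$. Given $\varepsilon>0$, Lemma \ref{lemgh} provides $y\in B$ such that $f(\cdot,y)\leq\varepsilon$ on $S$. By (\ref{ray}), $f(\cdot,y)\leq\varepsilon/\tau$ on $\sh_\tau(S)$. By Lemma \ref{copy}, this bound holds on all of $A$. Hence $\overline v\leq0$.

Assume now that $(ii)$ fails. Then, for every $\tau\in(0,1)$, there is a copy $H$ with
\begin{equation}
H\subset(\tau A)\setminus\{0\}\quad\text{and}\quad S\cap[\tau,1]H=\emptyset. \label{hole}
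\end{equation}
Indeed, take a copy $H'$ that misses $\sh_{\tau^2}(S)$, and shrink the copy $\tau H'$ towards one of its nonzero points.

Starting from $N_0:=1$, we make the following choices for $k\geq1$. Put $\tau_k:=2^{-k}/(1+N_{k-1})$, take a copy $H(z_k,r_k)$ satisfying (\ref{hole}) with $\tau=\tau_k$, and take $N_k$ so large that
\[
\tau_k(1-N_kr_k)\leq-N_{k-1}.
\]
Let $h_k$ be the function given by Lemma \ref{peak} for $(z_k,r_k,N_k)$, and put $T_k:=[\tau_k,1]H(z_k,r_k)$. Distinguishing the cases $m<\tau_k$ and $m\geq\tau_k$ in that lemma, we see that each $x\in A\setminus T_k$ satisfies
\begin{equation}
\big(x\in\tau_kA\ \text{ and }\ h_k(x)\leq\tau_k\big)\quad\text{or}\quad h_k(x)\leq-N_{k-1}. \label{alt}
\end{equation}

Put $g_k:=2^{-k}+h_k$. Let $x\in S$ and $k\geq2$, so that (\ref{alt}) applies. In the first case, Lemma \ref{peak}$(i)$ gives $h_k(x)-h_{k-1}(x)\leq\tau_k(1+N_{k-1})=2^{-k}$. In the second, it gives $h_k(x)\leq h_{k-1}(x)$. Thus the sequence $(g_k(x))_k$ is non-increasing for every $x\in S$.

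Define an admissible function on $A\times\Delta$ by
\[
f(x,y):=g_{n(y)}(x).
\]
For $0<\lambda<1$ we have $n(\lambda y+(1-\lambda)y')=\max\{n(y),n(y')\}$. So, if $x\in S$, then
\[
f(x,\lambda y+(1-\lambda)y')=\min\{f(x,y),f(x,y')\},
\]
which shows that $S\subset A_1$.

Since $T_k\subset(\tau_kA)\setminus\{0\}$ and $A$ is bounded, each $x\in A$ lies outside $T_k$ for large $k$. Hence $\inf_kg_k(x)\leq0$ by (\ref{alt}). As $g_k(0)\geq0$ for all $k$, the origin is a maximin point and $\underline v=0$. But $g_k(z_k)\geq1$ for all $k$, so $\overline v\geq1$, and $(i)$ fails.
\end{dem}

When $B$ is compact, the uniformity in $\tau$ is no longer needed.

\begin{theo}\label{compact}
Assume that $A$ is not contained in a line, and let $\bar x\in A$ and $S\subset A$. The following are equivalent:

$(i)$ Let $B$ be any compact convex subset of a topological linear space. Let $f$ be any admissible function on $A\times B$ such that $\bar x$ is a maximin point and $f(x,\cdot)$ is convex and lower semicontinuous for $x\in S$. Then $f$ has a saddle point $(\bar x,\bar y)$.

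$(ii)$ The set $\sh(S)$ meets every copy of $A$.
\end{theo}

\begin{dem}
Take $\bar x=0$. Assume $(ii)$, and let $f$ be as in $(i)$, with $\underline v=0$. The lower semicontinuous function $\sup_{x\in S}f(x,\cdot)$ attains its minimum at some $\bar y\in B$, and this minimum is at most $0$ by Lemma \ref{lemgh}. By (\ref{ray}), $f(\cdot,\bar y)\leq0$ on $\sh(S)$, and hence on $A$ by Lemma \ref{copy}. So $f(x,\bar y)\leq0\leq f(0,y)$ for all $x\in A$ and $y\in B$.

Conversely, suppose that a copy $H(z_0,2r)$ misses $\sh(S)$. The smaller copy $H(z_0,r)$ is not contained in a line, so it contains two linearly independent vectors $z_+$ and $z_-$. Let $z$ be their midpoint, and choose $\ell\in X^*$ with $\ell(z_\pm)=\pm1$. Then $\ell(z)=0$ and
\[
H(z,r)\subset H(z_0,2r-r^2)\subset H(z_0,2r).
\]
Thus $S$ misses $mH(z,r)$ for every $m\in(0,1]$. The function $h$ given by Lemma \ref{peak} for $(z,r,1/r)$ therefore satisfies $h\leq0$ on $S$. Define
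\[
f(x,y):=(1-|y|)h(x)+y\,\ell(x),\quad x\in A,\ y\in[-1,1].
\]
This function is admissible and continuous in $y$, and it is convex in $y$ when $x\in S$. Since $f(x,\pm1)=\pm\ell(x)$ and $f(0,\cdot)\geq0$, the origin is a maximin point and $\underline v=0$. Evaluating at $z$, $z_+$ and $z_-$, we obtain
\[
\max_{x\in A}f(x,y)\geq\max\{1-|y|,\ |y|-(1-|y|)/r\}.
\]
The right-hand side is continuous and positive on $[-1,1]$. So $\overline v>0$, and $f$ has no saddle point.
\end{dem}

Our last result answers (Q1). If nothing is known about the maximin point, then convexity on a prescribed set can guarantee (\ref{mm}) only by bringing us back to the classical theorem.

\begin{cor}\label{global}
Assume that $A$ has more than one point. For $S\subset A$, the following are equivalent:

$(i)$ Every admissible function with $S\subset A_1$ satisfies (\ref{mm}).

$(ii)$ The set $S$ meets every copy of $A$.

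$(iii)$ Every admissible function with $S\subset A_1$ satisfies $A_1=A$.
\end{cor}

\begin{dem}
Suppose that a copy $H(z,r)$ misses $S$, and take $\bar x:=z$. This copy is convex and contains $\bar x$, so it also misses $\sh(S)$. By Theorem \ref{exact}, $(i)$ fails. Thus $(i)$ implies $(ii)$.

Next, let $f$ be admissible and let $x\in A\setminus A_1$. There are $y',y''\in B$, $\lambda\in(0,1)$ and $c\in\R$ such that, with $y:=\lambda y'+(1-\lambda)y''$,
\[
f(x,y)>c>\lambda f(x,y')+(1-\lambda)f(x,y'').
\]
By Lemma \ref{copy}, the convex set $\{f(\cdot,y)>c\}$ contains a copy $H$. It then contains all the copies $(1-s)x+sH$, $0<s\leq1$. For small $s$, such a copy also lies in the open set where $\lambda f(\cdot,y')+(1-\lambda)f(\cdot,y'')<c$, and so it misses $A_1$. Thus $(ii)$ implies $(iii)$.

Finally, $(iii)$ implies $(i)$ by Lemma \ref{lemgh}.
\end{dem}

\end{document}
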